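# Recovery thresholds and optimal error for hidden nearest neighbor graphs of arbitrary degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $2k$-nearest neighbor (NN) graph is hidden in a complete graph on $n$ vertices. Edge weights are independent, with law $P_n$ on the hidden edges and $Q_n$ elsewhere. Ding, Wu, Xu and Yang found the exact recovery threshold for $k=n^{o(1)}$ and the almost exact recovery threshold for $k=o(\log n/\log\log n)$, and left larger $k$ open. We prove three results.

1. For $2\le k\le n/2-41$ and arbitrary weight distributions, exact recovery is possible if and only if $n\beta_n\to0$, where $\beta_n$ is the Bayes error of a test involving four weights. For $k\ge3$ the optimal success probability is $e^{-n\beta_n}+o(1)$.
2. For every $k=o(n)$, the almost exact recovery threshold is $kD(P_n\|Q_n)=\log(n/k)$, assuming only a weak law of large numbers for the log-likelihood ratio.
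3. For $k\to\infty$, above a Rényi version of this threshold, the minimax number of misclassified edges is $\Theta(n/\alpha_n)$ if $\alpha_n=O(1)$ and $(4+o(1))n\beta_n$ if $\alpha_n\to\infty$. Here $\alpha_n$ is the Rényi divergence of order $1/2$.

The main tool is an enumeration of NN graphs that loses no powers of $k$.

## 1 Introduction

Many networks are organized around an unobserved ordering. In a small-world network [WS98], strong ties join people who are near each other on a ring. In genome scaffolding [BDT+20], fragments that are near each other on a chromosome share more sequencing reads. Ding, Wu, Xu and Yang [DWXY] proposed the following model for recovering such local structure from noisy pairwise data.

**Definition 1 (Hidden $2k$-NN graph).** Let $d$ be the cyclic distance on $\mathbb Z_n$. A permutation $\sigma$ of $\mathbb Z_n$ places vertex $v$ at position $\sigma v$. It defines the graph $x_\sigma$ whose edges are the pairs with $1\le d(\sigma u,\sigma v)\le k$. Let $\mathcal X\subset\{0,1\}^{\binom n2}$ be the set of these graphs. For an unknown $x^*\in\mathcal X$, one observes independent weights $w_e$, with law $P_n$ if $e\in x^*$ and $Q_n$ otherwise.

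**Definition 2 (Recovery guarantees).** Over possibly randomized estimators with values in $\{0,1\}^{\binom n2}$, put
$$
\mathsf S_n=\sup_{\hat x}\min_{x^*}\mathbb P\{\hat x=x^*\},\qquad 
\mathsf R_n=\inf_{\hat x}\max_{x^*}\mathbb E\|\hat x-x^*\|_1 .
$$
*Exact recovery* is possible if $\mathsf S_n\to1$. *Almost exact recovery* is possible if $\mathsf R_n=o(nk)$.

We drop the subscript $n$ from the distributions and write $p,q$ for their densities. Let $D=D(P\|Q)$ be the Kullback–Leibler divergence, and let
$$
D_\lambda=-\frac1{1-\lambda}\log\int p^\lambda q^{1-\lambda},\qquad \alpha=D_{1/2}.
$$

It is proved in [DWXY] that, for $k\ge2$, exact recovery is possible when $2\alpha-\log n-17\log k\to\infty$. Under a distributional assumption it requires $2\alpha\ge(1-o(1))\log n$. These conditions match only for $k=n^{o(1)}$. Under a second assumption, that paper locates the almost exact recovery threshold at $kD=\log n$ for $k=o(\log n/\log\log n)$. It poses both thresholds for larger $k$ as open problems.

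Our answers involve one more quantity. Let $L=\log(p/q)$, and let $X_i$ and $Y_i$ be independent copies of $L$ under $P$ and $Q$ respectively. Define
$$
\beta=\mathbb P\{Y_1+Y_2>X_1+X_2\}+\tfrac12\mathbb P\{Y_1+Y_2=X_1+X_2\}.
$$
This is the Bayes error for testing $P^{\otimes2}\otimes Q^{\otimes2}$ against $Q^{\otimes2}\otimes P^{\otimes2}$.

- **Exact recovery (Theorem 1).** The condition $n\beta\to0$ is necessary and sufficient for $2\le k\le n/2-41$, with no assumption on $P,Q$. In particular, the first-order threshold is $2\alpha=\log n$ throughout this range.
- **Almost exact recovery (Theorem 2).** The threshold is $kD=\log(n/k)$ for all $k=o(n)$.
- **Optimal error (Theorem 3).** For growing $k$ we determine the order of $\mathsf R_n$ above the threshold, and its leading constant when $\alpha\to\infty$.

As an example, let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu>0$. Then $\beta=\bar\Phi(\mu)$, the standard normal tail. Exact recovery is possible if and only if
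$$
t_n:=\mu^2-2\log n+\log\log n\to+\infty .
$$
This is weaker than the sufficient condition of [DWXY] even for $k=2$. If $k\ge3$ and $t_n\to t$, then $\mathsf S_n\to\exp(-e^{-t/2}/(2\sqrt\pi))$. For $k\to\infty$, $k=o(n)$ and fixed $\varepsilon>0$,
$$
\mathsf R_n=\begin{cases}
\Theta(nk), & k\mu^2\le(2-\varepsilon)\log(n/k),\\
\Theta(n/\mu^2), & k\mu^2\ge(2+\varepsilon)\log(n/k),\ \mu=O(1),\\
(4+o(1))\,n\bar\Phi(\mu), & k\mu^2\ge(2+\varepsilon)\log(n/k),\ \mu\to\infty .
\end{cases}
$$

The closest subsequent work is by Hou and Liu [HL26], who extend the almost exact recovery theorem of [DWXY] to general sparse graph families under a weaker distributional assumption. They require the first moment threshold of the family to tend to zero, which here means $k=o(\log n)$. They do not treat exact recovery. For Bernoulli weights, Cai, Liang and Rakhlin [CLR17] give upper and lower bounds that do not match. Mao, Wein and Zhang [MWZ24] find recovery thresholds up to a logarithmic factor in a Bernoulli model with large bandwidth and i.i.d. positions. Mossel et al. [MNS+23] prove all-or-nothing transitions for general planted subgraphs when $P=\mathrm{Bern}(1)$.

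Several ideas below come from [DWXY]: difference graphs, adjacent transpositions as the obstruction to exact recovery, the separate treatment of missed and spurious edges, and the mutual information converse. Other borrowed tools are credited where they appear.

**Conventions.** We assume $0<\alpha<\infty$, since the other cases are trivial. For $\lambda\in[1/2,1)$ we use the standard inequalities $\alpha\le D_\lambda\le\frac{\lambda}{1-\lambda}\alpha$. Constants $c,C>0$ depend only on parameters declared fixed. We take $n$ large and pass to subsequences freely. Finally, put
$$
K=\min\{2k+1,\ n-2k-1\},\qquad \ell=\log(n/k),\qquad L_e=L(w_e).
$$

## 2 Exact recovery

**Theorem 1 (Exact recovery).** *Let $2\le k\le n/2-41$, and let $P,Q$ be arbitrary.*

- *Exact recovery is possible if and only if $n\beta\to0$.*
- *If $k\ge3$, then $\mathsf S_n=e^{-n\beta}+o(1)$.*

*The maximum likelihood estimator (MLE) attains both guarantees.*

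The next lemma relates $\beta$ to the Rényi divergences. It shows that $\liminf 2\alpha/\log n>1$ is sufficient and that $\liminf2\alpha/\log n\ge1$ is necessary. Thus Assumption 1 of [DWXY] can be dropped.

**Lemma 1.** *We have $c\,e^{-2\alpha}/(1+\alpha)\le\beta\le e^{-2\alpha}/2$. For each $\lambda\in(1/2,1)$, we have $e^{-2D_\lambda}\le C_\lambda\beta$.*

*Proof.* Let $\nu$ be the image of the measure $\sqrt{pq}\otimes\sqrt{pq}$ under $(w_1,w_2)\mapsto L(w_1)+L(w_2)$. It has mass $e^{-\alpha}$ and satisfies $\int e^{\pm s/2}\nu(ds)\le1$. Put $\nu_j=\nu([j,j+1))$. Since $\min(f,g)=\sqrt{fg}\,e^{-|\log(f/g)|/2}$,
$$
e^{-2\alpha}\ge 2\beta=\iint e^{-|s-t|/2}\nu(ds)\nu(dt)\ge e^{-1/2}\sum_j\nu_j^2 .
$$
By Markov's inequality, at least half the mass of $\nu$ lies in $[-2\alpha-4,2\alpha+4]$. Cauchy–Schwarz now gives the lower bound on $\beta$.

We also have $\nu_j\le\min\{2\sqrt\beta,e^{-j/2}\}$. Splitting the following sum at $j=\log(1/\beta)$ gives
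$$
e^{-2(1-\lambda)D_\lambda}=\int e^{(\lambda-1/2)s}\nu(ds)\le C\sum_je^{(\lambda-1/2)j}\nu_j\le C_\lambda\beta^{1-\lambda}.\qquad\square
$$

**Remark 1.** The formula for $\mathsf S_n$ fails for $k=2$. Take $P=\mathrm{Bern}(1)$ and $Q=\mathrm{Bern}(\sqrt{a/n})$ with a constant $a>e$, so that $n\beta=a/2$. Every likelihood ratio against pure noise is at most $(n/a)^n$, and $|\mathcal X|=(n-1)!/2$. Hence $\mathsf S_n\le2(n/a)^n/(n-1)!\to0$.

Some gap between $k$ and $n/2$ is also needed. If $n=2k+3$, the complement of $x^*$ is a Hamiltonian cycle, for which the threshold is $\alpha=\log n$ [BDT+20].

### 2.1 Proof of correctness of the MLE

Let $\hat x$ maximize the likelihood over $\mathcal X$. Break ties by maximizing $\langle\xi,x\rangle$, where $\xi$ is an independent standard Gaussian vector. This estimator is Bayes optimal for the uniform prior, and its success probability does not depend on $x^*$. That probability therefore equals $\mathsf S_n$. From now on $x^*=x_{\rm id}$.

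The *difference graph* of $x\in\mathcal X$ has *red* edges $x^*\setminus x$ and *blue* edges $x\setminus x^*$. Since $x$ and $x^*$ are both $2k$-regular, each vertex $v$ has the same number $r(v)$ of red and blue edges. We write $\Delta=\frac12\sum_vr(v)$ for the number of red edges. A vertex is *clean* if $r(v)=0$ and *dirty* otherwise.

For $g=x-x^*$, the sum $\langle L,g\rangle$ lies in $[-\infty,\infty)$ almost surely. We say that $g$ *wins* if $\langle L,g\rangle>0$, or if $\langle L,g\rangle=0$ and $\langle\xi,g\rangle>0$.

The *swap* $s_i$ is the difference obtained by transposing $i$ and $i+1$. Its edges are
$$
\text{red: }\{i-k,i\},\ \{i+1,i+k+1\};\qquad\text{blue: }\{i-k,i+1\},\ \{i,i+k+1\}.\tag{1}
$$
Each swap wins with probability exactly $\beta$.

We need two combinatorial lemmas, proved in Sections 2.3 and 2.4. The first counts graphs with given red degrees, with a constant that does not depend on $k$.

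**Lemma 2.** *Let $K\ge3$, and fix a function $r$ with sum $2\Delta>0$. Let $\mathcal X(r)$ be the set of $x\in\mathcal X$ with red degrees $r$. For an absolute constant $C$:*

*(a) $|\mathcal X(r)|\le C^\Delta n^{4\Delta/(K-1)}$.*

*(b) If $K=2k+1$ or $K\ge\log n$, then $|\mathcal X(r)|\le C^\Delta\Delta^{\Delta/k}$, and the members of $\mathcal X(r)$ have at most $C^\Delta$ distinct red edge sets.*

Given an integer $J$, call $u$ and $v$ *close* if $v$ is within distance $J$ of $u-k$, $u$ or $u+k$. The *clusters* of $x$ are the connected components of the set of dirty vertices under this relation. For fixed $J$,
$$
\#\{r:\ \textstyle\sum_v r(v)=2\Delta,\ r\text{ has }m\text{ clusters}\}\le\binom nmC^\Delta.\tag{2}
$$
To see this, choose one root in each cluster and explore from the roots. For each of the at most $2\Delta$ dirty vertices, record which of its at most $6J+3$ close vertices are dirty. Then choose the positive values of $r$ in at most $2^{2\Delta}$ ways.

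The second lemma separates local rearrangements from a remainder with few clusters.

**Lemma 3.** *Suppose that one of the following holds.*

- *(A) $M\ge4$ is a fixed integer, $K>8M$, $J=2M$ and $\kappa=2/(M+1)$.*
- *(B) $k\ge2$ is fixed, $M=4$, $J=4k$ and $\kappa=5/11$.*

*There is a family $\mathcal G\subset\mathcal X-x^*$ of $O(n)$ vectors, each with between $3$ and $M^2$ red edges, with the following property. Every $x\in\mathcal X$ can be written as $x=x^*+g_0+g_1+\dots+g_t$, where the $g_i$ have disjoint supports and:*

1. *$x^*+g_i\in\mathcal X$ and $x-g_i\in\mathcal X$ for every $i\ge0$;*
2. *each $g_i$ with $i\ge1$ is a swap or belongs to $\mathcal G$;*
3. *if $g_0$ has $\Delta$ red edges, then $x^*+g_0$ has at most $\kappa\Delta$ clusters.*

We call $g_0$ the *core*. By property 1, every nonzero term in the decomposition of the MLE wins. To bound the probability of winning we use Gallager's form of the union bound [Gal65].

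**Lemma 4.** *Let $\rho\in(0,1]$ and $\lambda=1/(1+\rho)$. If all members of $\mathcal F\subset\mathcal X$ have the same set of $\Delta$ red edges, then*
$$
\mathbb P\{\exists x\in\mathcal F:\langle L,x-x^*\rangle\ge0\}\le\big(|\mathcal F|e^{-\Delta D_\lambda}\big)^\rho .
$$

*Proof.* Let $Z$ be the sum of $L_e$ over the red edges, and let $a=\int p^\lambda q^{1-\lambda}$. Given $Z$, the probability is at most
$$
\min\{1,|\mathcal F|a^\Delta e^{-\lambda Z}\}\le(|\mathcal F|a^\Delta e^{-\lambda Z})^\rho.
$$
Now use $\mathbb Ee^{-\lambda\rho Z}=a^\Delta$ and $a^{1+\rho}=e^{-\rho D_\lambda}$. $\square$

Taking $\rho=1$ shows that a single vector with $\Delta$ red edges wins with probability at most $e^{-\alpha\Delta}$.

*Proof of sufficiency in Theorem 1.* Suppose that $n\beta\to0$, or that $k\ge3$ and $n\beta=O(1)$. We show that
$$
\mathbb P\{\hat x\ne x^*\text{ and no swap wins}\}\to0.\tag{3}
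$$
Sufficiency follows, because some swap wins with probability at most $n\beta$.

Lemma 1 gives $e^{-\alpha}\le n^{-1/2+o(1)}$. Hence some member of $\mathcal G$ wins with probability $O(ne^{-3\alpha})=o(1)$. It remains to rule out a nonzero core.

If $k\ge40$, then $K\ge81$, and we use case (A) with $M=4$. By (2) and Lemma 2(a), there are at most $C^\Delta n^{2\Delta/5+\Delta/20}$ possible cores with $\Delta$ red edges. The probability that some core wins is at most $\sum_{\Delta\ge1}(Cn^{9/20}e^{-\alpha})^\Delta=o(1)$.

Otherwise we may take $k$ fixed and use case (B). With $z=\Delta/(kn)\le1$,
$$
\sum_{m\le5\Delta/11}\binom nm\le z^{-5\Delta/11}(1+z)^n\le C^\Delta(n/\Delta)^{5\Delta/11}.
$$
Apply (2), Lemma 2(b), Lemma 4 with $\rho=12/13$, and the second part of Lemma 1. The probability that a core with $\Delta$ red edges wins is at most
$$
\Big[C\,(n/\Delta)^{5/11}\big(\Delta^{1/k}\sqrt\beta\big)^{12/13}\Big]^\Delta
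=\Big[C\,(\Delta/n)^{1/143}\big(n\beta\,\Delta^{2/k-1}\big)^{6/13}\Big]^\Delta .
$$
If $n\beta\to0$, the bracket tends to zero uniformly over $1\le\Delta\le kn$. If $k\ge3$ and $n\beta=O(1)$, it is uniformly $O(n^{-1/143})$. Summing over $\Delta$ proves (3). $\square$

### 2.2 Information-theoretic lower bound and the critical window

Let $A_i$ be the event that $s_i$ wins. The MLE fails on each $A_i$. By (1), $s_i$ shares exactly one edge with each of $s_{i\pm k}$ and $s_{i\pm(k+1)}$, and none with any other swap. We can therefore choose at least $n/5$ edge-disjoint swaps, which gives
$$
\mathsf S_n\le(1-\beta)^{n/5}.
$$
This proves that $n\beta\to0$ is necessary. It also proves the formula for $\mathsf S_n$ when $n\beta\to\infty$.

Now let $k\ge3$ and $n\beta=O(1)$. If $s_i$ and $s_j$ share an edge, then
$$
\mathbb P(A_i\cap A_j)\le\mathbb Ee^{\langle L,s_i+s_j\rangle/2}\le e^{-3\alpha}.
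$$
Indeed, each of the six unshared edges contributes a factor $e^{-\alpha/2}$, and the shared edge contributes at most $1$.

We use the Chen–Stein bound [AGG89, Theorem 1]. If each $A_i$ is independent of the family of events indexed outside a set $B_i\ni i$, then
$$
\Big|\mathbb P\Big(\bigcap_iA_i^c\Big)-e^{-\sum_i\mathbb P(A_i)}\Big|\le\sum_i\sum_{j\in B_i}\mathbb P(A_i)\mathbb P(A_j)+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb P(A_i\cap A_j).
$$
Here the right side is at most $5n\beta^2+4ne^{-3\alpha}=o(1)$. Together with (3), this completes the proof of Theorem 1. $\square$

### 2.3 Counting difference graphs

Write $N[v]$ for the arc $[v-k,v+k]$, and $d_\sigma(u,v)=d(\sigma u,\sigma v)$. Either $N[v]$ or its complement is an arc with $K\le n/2$ vertices. Therefore
$$
|N[u]\,\triangle\,N[v]|=2\min\{d(u,v),K\}.
$$
The same identity holds in $x_\sigma$ with $d_\sigma$ in place of $d$. The closed neighborhoods of $v$ in $x^*$ and in $x_\sigma$ differ in $2r(v)$ vertices. The triangle inequality for symmetric differences gives
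$$
\big|\min\{d(u,v),K\}-\min\{d_\sigma(u,v),K\}\big|\le r(u)+r(v).\tag{4}
$$
This is a stable form of the observation in [DWXY] that common neighbors determine short distances. It lets us charge the cost of locating a vertex to red degrees instead of to $k$.

Call a pair with $d_\sigma(u,v)=1$ a *link*. The links form a Hamiltonian cycle, and for $K\ge2$ this cycle and $x_\sigma$ determine each other. In particular, each graph comes from exactly $2n$ permutations.

A link is *heavy* if $r(u)+r(v)\ge K-1$, and *light* otherwise. Summing $r(u)+r(v)$ over all links gives $4\Delta$. With (4), this yields three facts.

- There are at most $4\Delta/(K-1)$ heavy links.
- A light link satisfies $d(u,v)\le1+r(u)+r(v)<K$.
- Two clean vertices form a link if and only if $d(u,v)=1$.

*Proof of Lemma 2.* The links between clean vertices are determined by $r$. Assign every other light link to an endpoint $v$ of largest red degree. Its other endpoint is within distance $3r(v)$ of $v$. So the set of light links has at most $\prod_v2^{6r(v)}=2^{12\Delta}$ possibilities.

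If there are $h\ge1$ heavy links, the light links form $h$ paths, some of which may be single vertices. These can be joined into a cycle in at most $(2n)^h$ ways. This proves (a), and hence (b) when $K\ge\log n$.

Now let $K=2k+1$, so that $h\le2\Delta/k$. We adapt the sequential exposure of [DWXY, Lemma 4], applying it to paths instead of vertices. List the vertices along the cycle, starting at the beginning of a path. Each path is determined by its first vertex $v$. Call $v$ *fresh* if it has no $x^*$-neighbor among the last $k$ vertices listed, or among all of them if fewer than $k$ have been listed.

A first vertex that is not fresh has at most $2k^2$ possibilities. A fresh one has at most $2h\le4\Delta$. A fresh vertex with $k$ predecessors has blue edges to all of them, so there are at most $\Delta/k$ such vertices. The remaining fresh vertices are pairwise joined by blue edges, so there are at most $2\sqrt\Delta$ of them. Including the choice of which first vertices are fresh, the number of cycles is at most
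$$
(4k^2)^{2\Delta/k}(4\Delta)^{\Delta/k+2\sqrt\Delta}\le C^\Delta\Delta^{\Delta/k}.
$$

Finally, (4) shows that a red edge satisfies $k+1-r(u)-r(v)\le d(u,v)\le k$. Assign it to an endpoint $v$ of largest red degree. Its other endpoint then lies in a known set of at most $4r(v)$ vertices. This leaves at most $2^{8\Delta}$ red edge sets. $\square$

### 2.4 Decomposing difference graphs

We prove Lemma 3. Let $x=x_\sigma$. Call a cluster $\mathcal C$ *local* if it has at most $M$ vertices and no edge of the difference graph leaves it.

For each local cluster we will find a permutation $\tau$ such that, after composing $\sigma$ with an isometry of the cycle,
$$
x_\sigma-x^*=(x_\tau-x^*)+(x_{\sigma\tau^{-1}}-x^*).\tag{5}
$$
The first term will be supported on pairs inside $\mathcal C$, and the second on pairs disjoint from $\mathcal C$.

**Case (A).** We prove (5) for every cluster with at most $M$ vertices. In particular, all such clusters are local.

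Consider the windows $[y-J,y+J]$ with $y\in\mathcal C+\{-k,0,k\}$, and let $W$ be their union. Every vertex of $W\setminus\mathcal C$ is clean. Note that a vertex $a$ is clean exactly when $\sigma(N[a])=N[\sigma a]$.

*Step 1: $\sigma$ agrees with one isometry on $W\setminus\mathcal C$.* By (4), $\sigma$ preserves the distances between the clean vertices of a window. These distances are less than $n/2$. So $\sigma$ agrees on those vertices with a unique isometry $\theta_y$.

Two isometries that agree at two non-antipodal points coincide. Windows with $d(y,y')\le J$ share at least two clean vertices, so $\theta_y=\theta_{y'}$.

Now consider windows centered at $y$ and $y+k$. There are at least $2J-3M\ge2$ values $a\in[y-J,y+J-1]$ for which $a$, $a+1$ and $a+k+1$ are all clean. Since $N[a+1]\setminus N[a]=\{a+k+1\}$, each of them satisfies $\sigma(a+k+1)=\theta_y(a+k+1)$. Thus $\theta_y=\theta_{y+k}$.

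As $\mathcal C$ is connected, all the $\theta_y$ coincide. We may therefore assume that $\sigma$ fixes $W\setminus\mathcal C$ pointwise.

*Step 2: $\sigma$ permutes $\mathcal C$ and moves its vertices by at most $M$.* For $v\in\mathcal C$, take the nearest clean vertices with $a<v-k\le a'$. Then $a'-a\le M+1$, and both are fixed by $\sigma$. Hence $\sigma$ preserves the arc $N[a']\setminus N[a]=(a+k,a'+k]$, which contains $v$. So $d(v,\sigma v)\le M$, and $\sigma v\in\mathcal C$ by injectivity.

*Step 3: proof of (5).* Let $\tau$ equal $\sigma$ on $\mathcal C$ and the identity elsewhere. Then $\sigma\tau^{-1}$ is the identity on $W$ and equals $\sigma$ off $\mathcal C$. So (5) holds on pairs disjoint from $\mathcal C$, where the first term vanishes, and on pairs inside $W$, where the second term vanishes.

Let $u\in\mathcal C$ and $v\notin W$. Choose a clean vertex $a$ with $d(a,u)\le M$. The arcs $N[a]$, $N[u]$ and $N[\sigma u]$ agree outside $W$, and $\sigma$ preserves both $W$ and $N[a]$. Hence the four statements
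$$
v\in N[u],\qquad v\in N[\sigma u],\qquad\sigma v\in N[u],\qquad\sigma v\in N[\sigma u]
$$
are equivalent, and every term of (5) vanishes on $uv$. Since $W\setminus\mathcal C$ is clean, the supports are as claimed.

*Step 4: if $x_\tau-x^*$ has at most two red edges, it is a swap.* In this case $|\mathcal C|\le4$. Let $v$ be a vertex moved by $\tau$. By Step 2 and its mirror image, $\mathcal C$ contains some $v_-\in\{v-k-1,v-k\}$ and some $v_+\in\{v+k,v+k+1\}$.

Since $K>8M$, we have $\mathcal C=\{v,\tau v,v_-,v_+\}$, and each of $v_\pm$ is farther than $M$ from the other three vertices. So $\tau$ is the transposition of $v$ and $\tau v$. It creates $2d(v,\tau v)$ red edges, which forces $d(v,\tau v)=1$.

**Case (B).** Here two vertices are close when their distance is at most $5k$, so no red edge leaves a cluster. By [DWXY, Lemma 2], for $k\ge2$ every red edge has an endpoint within distance $2k$ of an endpoint of another red edge. Thus every cluster has at least two red edges. A local cluster has exactly two, because its vertices have even degree at most $3$ in the difference graph.

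Let $\mathcal C$ be any cluster with exactly two red edges, and let $[a,a']$ be the shortest arc containing it. This arc has bounded length, and the $5k$ vertices on either side of it are clean. Call a link *long* if it joins two different clusters.

The links $\{a-2,a-1\}$ and $\{a'+1,a'+2\}$ leave the arc $I=[a-1,a'+1]$. Vertices at distance between $2$ and $5k-1$ from $[a,a']$ are linked to their two neighbors on the true cycle. So any other link leaving $I$ has length greater than $k$. It is therefore blue, and hence long.

*Suppose that $\mathcal C$ has no long link.* This holds in particular if $\mathcal C$ is local. Then the cycle of links traverses $I$ in one stretch from $a-1$ to $a'+1$. After an isometry, $\sigma$ permutes $[a,a']$ and fixes the rest of $W=[a-k,a'+k]$.

Let $\tau$ equal $\sigma$ on $[a,a']$ and the identity elsewhere. A vertex of $[a,a']$ and a vertex outside $W$ are nonadjacent in all four graphs of (5). So (5) follows as in Step 3, and $\mathcal C$ is local.

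Let $u<v$ be the first and last vertices moved by $\tau$. Then $\{u-k,u\}$ and $\{v,v+k\}$ are the two red edges. The vertex $\tau^{-1}u\in(u,v]$ has a blue edge to $u-k$, so it is dirty and must equal $v$. If $v\ge u+2$, then $\{v,v+k-1\}$ is a third red edge. Hence $v=u+1$, and $x_\tau-x^*$ is a swap.

*Suppose that $\mathcal C$ has a long link.* By parity it has at least two. We claim that some long link has an endpoint in $\mathcal C$ of red degree one.

At most one vertex $u\in\mathcal C$ has $r(u)=2$. So the claim holds unless $u$ has two long links $uv$ and $uv'$, which are then all of its blue edges. In that case let $vu'$ be the other link at $v$. Since $k\ge2$, the pair $uu'$ is an edge of $x$. It is not blue, so $d(u,u')\le k$. Then $u'v$ is blue, so $u'\in\mathcal C$ and $r(u')=1$. This proves the claim.

By (4), the other endpoint of such a link has red degree at least $2k-1\ge3$.

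**Completing the decomposition.** Let $g_i=x_{\tau_i}-x^*$, for $1\le i\le t$, be the pieces belonging to the local clusters. Let $g_0$ be the remainder. By (5), $x-g_i\in\mathcal X$ for $i\ge1$. Subtracting $g_i$ deletes one cluster and leaves the rest of the difference graph unchanged. Repeating this gives $x^*+g_0\in\mathcal X$.

Applying $\tau_i$, $\tau_j$ or both does not change the adjacency between a vertex moved by $\tau_i$ and one moved by $\tau_j$. In case (A), their difference is more than $2M$ from $\pm k$, and each moves by at most $M$. In case (B), they stay in arcs more than $k$ apart. Hence
$$
x-g_0=x^*+g_1+\dots+g_t=x_{\tau_1\cdots\tau_t}\in\mathcal X.
$$

Let $\mathcal G$ consist of all possible local pieces with at least three red edges. There are $O(n)$ connected sets of at most $M$ vertices, so $|\mathcal G|=O(n)$. Properties 1 and 2 follow.

In case (A), each cluster of the core has at least $M+1$ vertices, which gives property 3. In case (B), suppose the core has $m_1$ clusters with two red edges, and $\Delta'=\Delta-2m_1$ red edges in its other clusters. At most $2\Delta'/3$ vertices have red degree at least $3$, and each has two links. Therefore $m_1\le4\Delta'/3$, so $\Delta'\ge3\Delta/11$. The number of clusters is at most
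$$
m_1+\Delta'/3=\Delta/2-\Delta'/6\le5\Delta/11.\qquad\square
$$

## 3 Almost exact recovery

For the positive result we assume a weak law of large numbers, known in information theory as information stability.

**Assumption 1.** $D<\infty$, and $\mathbb P\{X_1+\dots+X_k\le(1-\eta)kD\}\to0$ for every fixed $\eta>0$.

When $kD\to\infty$, a Chernoff bound shows that this is implied by Assumption 2 of [DWXY], and also by Assumption 1 of [HL26].

**Theorem 2 (Almost exact recovery).** *Let $1\le k=o(n)$.*

- *If Assumption 1 holds and $\liminf kD/\log(n/k)>1$, then almost exact recovery is possible.*
- *For arbitrary $P,Q$, if $\limsup kD/\log(n/k)<1$, then $\mathsf R_n=\Theta(nk)$.*

The threshold involves $\log(n/k)$ because each vertex only needs to be located to within a small multiple of $k$ positions. Accordingly, our estimator optimizes over coarse positions.

Identify positions with $0,\dots,n-1$ and fix a block size $1\le b\le k$. The *labeling* of $\sigma$ is $z_\sigma(v)=\lfloor\sigma v/b\rfloor$. Given $\eta\in(0,1/2)$, call $v$ *lost* if $r(v)>2(1-\eta)k$. There are at most $\Delta/((1-\eta)k)$ lost vertices. The *type* of $\sigma$ consists of its set of lost vertices together with the labels of all other vertices. The following lemma is proved in Section 3.3.

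**Lemma 5.** *Suppose $k\to\infty$ and $\limsup k/n<1/2$, and fix $\eta$. The permutations with $\Delta$ red edges have at most*
$$
\mathcal T_\Delta=\Big[C\Big(1+\frac\Delta{nb}\Big)\Big]^{2n}\,n^{Cn/k}\,\Big(\frac{Ck}b\Big)^{C\Delta/k}
$$
*types, and at most $\mathcal T_\Delta\,(2n/b)^{\Delta/((1-\eta)k)}$ labelings.*

### 3.1 Proof of the sufficient condition

Fix $\gamma>0$ with $\ell\le(1-3\gamma)kD$. Fix $\delta>0$, and let $\eta\le\delta$ be small in terms of $\gamma$ and $\delta$. Put $b=\max\{1,\lfloor\eta k\rfloor\}$.

Call two blocks *compatible* if every position in one is within distance $k$ of every position in the other. For a labeling $z$, let $H(z)$ be the graph joining vertices whose blocks are compatible. All the graphs $H(z)$ have the same number of edges. Moreover, $H(z_\sigma)$ is a subgraph of $x_\sigma$ that omits at most $2\eta nk$ edges.

Let $\hat z$ maximize $\sum_{e\in H(z)}L_e$, and output $H(\hat z)$. Writing $m(z)=|H(z)\setminus x^*|$, the error is at most $2m(\hat z)+2\eta nk$.

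**True edges.** We control these uniformly in $z$ through a matrix norm. Let $A_{u,u+j}=L_{\{u,u+j\}}-D$ for $1\le j\le k$, and let all other entries be zero. Put $\|A\|=\max_{s,t\in[-1,1]^n}s^\top At$.

The ordered pairs of compatible blocks form a bipartite graph of maximum degree $O(1/\eta)$, which is a union of $O(1/\eta)$ matchings. For one matching, give its edges independent random signs. Let $s_u$ be the sign of the edge with left end $z(u)$, and $t_v$ the sign of the edge with right end $z(v)$, with value zero if there is no such edge. Then $\mathbb Es_ut_v$ is the indicator that $(z(u),z(v))$ is in the matching. Consequently,
$$
\max_z\Big|\sum_{e\in H(z)\cap x^*}(L_e-D)\Big|\le C\|A\|/\eta.\tag{6}
$$

The following estimate of $\|A\|$ is standard; see also [GT09]. Let $\tilde A$ be obtained by multiplying the entries of $A$ by independent signs, so that $\mathbb E\|A\|\le2\mathbb E\|\tilde A\|$. With $Z=X_1+\dots+X_k$ and independent signs $\epsilon_i$, put
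$$
\omega=\mathbb E\Big|\sum_{i\le k}\epsilon_i(X_i-D)\Big|\le2\mathbb E|Z-kD|.
$$
We have $\|\tilde A\|=\max_{t\in\{\pm1\}^n}\sum_u|(\tilde At)_u|$, and each summand has mean $\omega$. Symmetrization over the rows, followed by the contraction principle [LT91, Chapter 4], gives
$$
\mathbb E\|\tilde A\|\le n\omega+2\mathbb E\max_t\sum_u\epsilon_u|(\tilde At)_u|\le n\omega+2\mathbb E\max_t\sum_u\epsilon_u(\tilde At)_u=3n\omega .
$$

Since $\mathbb E(-Z)_+\le\mathbb Ee^{-Z}\le1$, Assumption 1 gives $\mathbb E|Z-kD|=2\mathbb E(kD-Z)_+=o(kD)$. So with probability tending to one, the left side of (6) is at most $\gamma\delta nkD/2$.

**False edges.** On this event, compare $\hat z$ with the true labeling. If $m(\hat z)\ge\delta nk$, then
$$
\sum_{e\in H(\hat z)\setminus x^*}L_e\ge(1-\gamma)D\,m(\hat z).
$$
For a fixed $z$ with $m(z)=m$, this has probability at most $e^{-(1-\gamma)Dm}$, because $\mathbb E_Qe^L\le1$.

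Any permutation with such a labeling has at most $m+2\eta nk$ red edges. We claim that
$$
\log\#\{z:m(z)=m\}\le\frac{(m/k+2\eta n)\,\ell}{1-\eta}+o(n\ell).
$$
If $k\to\infty$, this follows from Lemma 5, since $k/b=O(1)$ and $(\log n)/k=(\ell+\log k)/k=o(\ell)$. If $k$ is fixed, it follows from Lemma 2(b), since there are $e^{O(n)}$ functions $r$ and $2n$ permutations for each graph.

For $m\ge\delta nk$ and $\eta$ small, this bound is at most $(1-2\gamma)Dm$. Hence
$$
\mathbb P\{m(\hat z)\ge\delta nk\}\le o(1)+nk\,e^{-\gamma\delta nkD}\to0.
$$
It follows that $\limsup\mathsf R_n/(nk)\le4\delta$, and $\delta$ was arbitrary. $\square$

### 3.2 Information-theoretic lower bound

Let $x^*$ be uniform on $\mathcal X$. Projecting an estimator onto $\mathcal X$ at most doubles its error, so assume $\hat x\in\mathcal X$.

Here $K=2k+1$, so a permutation with $\Delta\le\delta nk$ has at most $2\delta n$ heavy links. List its vertices in order. The next vertex has at most $6k$ possibilities after a light link, and at most $n$ after a heavy link. Therefore every ball of radius $2\delta nk$ centered in $\mathcal X$ has prior probability at most
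$$
\frac{n\,2^n(6k)^n(n/k)^{2\delta n}}{n!}\le e^{-(1-2\delta)n\ell+O(n)}.
$$

Comparing the law of $w$ with $Q^{\otimes\binom n2}$ gives $I(x^*;w)\le nkD$. Data processing, applied to the event $\{\|\hat x-x^*\|_1\le2\delta nk\}$, gives the Fano bound
$$
\mathbb P\{\|\hat x-x^*\|_1\le2\delta nk\}\le\frac{nkD+\log2}{(1-2\delta)n\ell-O(n)}.
$$
For small fixed $\delta$ this stays bounded away from one, so $\mathsf R_n=\Omega(nk)$. The empty graph has error $nk$, which completes the proof of Theorem 2. $\square$

### 3.3 Counting labelings

*Proof of Lemma 5.* The hypotheses give $K\ge ck$. We encode a type in three steps.

**Step 1.** Record which vertices are lost and which have $r(v)<K/3$. Also record the integers $j(v)=\lfloor r(v)/b\rfloor$. These sum to at most $2\Delta/b$, so this step has at most $[C(1+\Delta/(nb))]^n$ outcomes.

**Step 2: vertices with $r(v)<K/3$.** Divide the true cycle into $O(n/k)$ arcs of diameter at most $K/3$. In each arc, record a vertex $a$ of least red degree and its position $\sigma a$. This has at most $n^{Cn/k}$ outcomes.

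If $v$ is in the arc of $a$ and $r(v)<K/3$, then (4) gives $|d_\sigma(a,v)-d(a,v)|\le2r(v)$. So $v$ has at most $C(1+j(v))$ possible labels. By the AM–GM inequality, the product over these vertices is at most $[C(1+\Delta/(nb))]^n$.

**Step 3: the remaining vertices that are not lost.** There are at most $6\Delta/K$ of these. Divide $\mathbb Z_n$ into arcs with between $k$ and $2k$ elements. Call an ordered pair of arcs $(I,I')$ *popular* if $|\sigma(I)\cap I'|\ge\eta k/5$. Each $I$ has at most $10/\eta$ popular partners, so recording all popular pairs has at most $n^{Cn/k}$ outcomes.

A vertex $v$ that is not lost keeps at least $2\eta k$ of its true neighbors. Each of $N[v]$ and $N[\sigma v]$ meets at most three arcs. So there is a popular pair $(I,I')$ with $I$ meeting $N[v]$ and $I'$ meeting $N[\sigma v]$. This confines $\sigma v$ to at most $30/\eta$ known arcs of length at most $4k$, and leaves at most $Ck/b$ labels.

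Multiplying these bounds gives $\mathcal T_\Delta$. Each lost vertex has at most $2n/b$ labels, which gives the second claim. $\square$

## 4 The optimal number of misclassified edges

**Theorem 3 (Minimax error).** *Let $k\to\infty$ and $\limsup k/n<1/2$. Suppose that $k\alpha\to\infty$ and that, for some fixed $\lambda\in[1/2,1)$,*
$$
\liminf\frac{kD_\lambda}{\log(n/k)}>1.\tag{7}
$$

- *If $\alpha\to\infty$, then $\mathsf R_n=(4+o(1))\,n\beta$, and the MLE attains this.*
- *If $\alpha=O(1)$, then $\mathsf R_n=\Theta(n/\alpha)$.*

*If instead $k\alpha=O(1)$, then $\mathsf R_n=\Theta(nk)$, whether or not (7) holds.*

For $k=o(n)$, condition (7) implies $k\alpha\to\infty$. For $k=\Theta(n)$ the converse implication holds. So in the linear range of Theorem 3, almost exact recovery is possible if and only if $n\alpha\to\infty$, for arbitrary $P,Q$.

**Remark 2.** Under Assumption 2 of [DWXY], condition (7) holds for some $\lambda$ exactly when $\liminf kD/\ell>1$. Theorem 3 then applies all the way down to the threshold of Theorem 2.

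To see this, let $f(s)=-s^{-1}\log\mathbb Ee^{-sX_1}$. This function is nonincreasing, is at most $D$, and equals $D_{1-s}$ for $s<1$. Their assumption says that $\sup_{s>0}s(f(s)-(1-\eta)D)\ge c\eta^2D$ for all $\eta\in[0,1]$. A value of $s$ attaining half of this bound satisfies $s\ge c\eta/2$ and $f(s)\ge(1-\eta)D$. Hence $D_{1-c\eta/2}\ge(1-\eta)D$ for small $\eta$.

In the two upper bounds below, fix $\gamma>0$ with $\ell\le(1-5\gamma)kD_\lambda$.

### 4.1 Upper bound when $\alpha\to\infty$

Let $\rho=(1-\lambda)/\lambda$, and decompose the MLE by Lemma 3(A) with $M\ge16/(\rho\gamma)$. Every nonzero piece wins. So swaps contribute at most $4n\beta$ to the expected error, and members of $\mathcal G$ contribute $O(ne^{-3\alpha})$.

Let $\Delta_0$ be the number of red edges in the core. For $\Delta\le nk$,
$$
\Delta^{1/k}e^{-D_\lambda}\le Ce^{\ell/k-D_\lambda}\le Ce^{-\gamma\alpha}.
$$
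Apply (2), Lemma 2(b) and Lemma 4. With $\zeta=Ce^{-\rho\gamma\alpha}\to0$, we get for every $\Delta\ge1$
$$
\mathbb P\{\Delta_0=\Delta\}\le\sum_{1\le m\le2\Delta/M}\binom nm\zeta^\Delta\le\zeta^{\Delta/2}\sum_{m\ge1}\binom nm\zeta^{Mm/4}\le\zeta^{\Delta/2}\big(e^{n\zeta^{M/4}}-1\big).
$$
Once $e\sqrt\zeta\le1/2$, this gives $\mathbb Ee^{\Delta_0}\le e^{n\zeta^{M/4}}$. By Jensen's inequality, $\mathbb E\Delta_0\le n\zeta^{M/4}=O(ne^{-4\alpha})$.

Hence the MLE has expected error at most $4n\beta+O(ne^{-3\alpha})$. By Lemma 1, $e^{-3\alpha}=o(\beta)$. $\square$

### 4.2 Upper bound when $\alpha=O(1)$

We maximize a clipped log-likelihood over a net, in the spirit of Huber [Hub65] and Birgé [Bir83].

**The score.** Let $\phi$ be $L$ clipped to $[-T,T]$. For a large enough constant $T$ and every fixed real $s$,
$$
\mathbb E_Qe^\phi\le e^{\gamma D_\lambda},\qquad
\mathbb E_Pe^{-(1-\lambda)\phi}\le e^{-(1-\lambda)(1-\gamma/2)D_\lambda},\qquad
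\max\{\mathbb E_Pe^{s\phi},\mathbb E_Qe^{s\phi}\}\le e^{C_s\alpha}.\tag{8}
$$

Indeed, $\int(\sqrt p-\sqrt q)^2\le\alpha$, so $P(L>2)$ and $Q(L<-2)$ are both at most $3\alpha$. For $T\ge2$, the first two expectations are therefore at most $1+3\alpha e^{-T}$ and $e^{-(1-\lambda)D_\lambda}+3\alpha e^{-(1-\lambda)T}$. This suffices because $\alpha\le D_\lambda=O(1)$.

For the third bound, put $h=\sqrt{p/q}-1$. Then $e^{s\phi}\le1+2sh+C_sh^2$, and both $|\mathbb E_Qh|$ and $\mathbb E_Qh^2$ are at most $\alpha$. The bound under $P$ is symmetric.

**The estimator.** Let $b=\lceil1/\alpha\rceil$, which is $o(k)$. Let $\Sigma$ contain one permutation for each labeling, and let $\hat\sigma$ maximize $\langle\phi,x_\sigma\rangle$ over $\Sigma$. Our bounds hold for every such $\Sigma$, so we may still take $x^*=x_{\rm id}$.

If $\sigma$ and $\sigma'$ give the same labels to $u$ and $v$, then $|d_\sigma(u,v)-d_{\sigma'}(u,v)|\le2(b-1)$. So $x_\sigma$ and $x_{\sigma'}$ disagree on at most $4nb$ such pairs. In particular, the member $\sigma^\circ\in\Sigma$ with the true labeling satisfies $\|x_{\sigma^\circ}-x^*\|_1\le4nb$.

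**Counting.** Fix a small $\eta$, and then a large $\Lambda\ge8/\eta$. Let $\Delta\ge\Lambda nb$, and let $\Sigma_\Delta$ be the set of members of $\Sigma$ with $\Delta$ red edges. We have
$$
\log n=\ell+\log k=O(k),\qquad \log(Ck/b)=o(k\alpha),\qquad \alpha\Delta\ge\Delta/b\ge\Lambda n.
$$
Lemma 5 therefore gives, for large $n$,
$$
\mathcal T_\Delta\le e^{\eta\alpha\Delta},\qquad|\Sigma_\Delta|\le e^{(1-4\gamma)D_\lambda\Delta}.\tag{9}
$$

For each type in $\Sigma_\Delta$, fix one member and let $E_0$ be its red edge set. A lost vertex keeps fewer than $2\eta k$ true edges, and there are at most $2\Delta/k$ lost vertices. So the red edge set of any $\sigma\in\Sigma_\Delta$ of that type differs from $E_0$ in at most $4nb+8\eta\Delta$ edges. Hence
$$
\langle\phi,x_\sigma-x_{\sigma^\circ}\rangle=\sum_{e\in x_\sigma\setminus x^*}\phi_e-\sum_{e\in E_0}\phi_e+\langle\phi,y_\sigma\rangle,
$$
where $y_\sigma$ is a deterministic vector with entries in $\{0,\pm1,\pm2\}$ and at most $9\eta\Delta$ nonzero entries.

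**The union bound.** If $\hat\sigma=\sigma$, the last display is nonnegative, so one of the following three events occurs. We bound each by Chernoff's inequality and (8).

1. $\sum_{E_0}\phi_e\le(1-\gamma)D_\lambda\Delta$. For each type, this has probability at most $e^{-(1-\lambda)\gamma D_\lambda\Delta/2}$.
2. $\sum_{x_\sigma\setminus x^*}\phi_e\ge(1-2\gamma)D_\lambda\Delta$. For each $\sigma$, this has probability at most $e^{-(1-3\gamma)D_\lambda\Delta}$.
3. $\langle\phi,y_\sigma\rangle\ge\gamma D_\lambda\Delta$. For each $\sigma$, the parameter $2/\gamma$ gives probability at most $e^{-2D_\lambda\Delta+C'\eta\alpha\Delta}$, where $C'$ does not depend on $\eta$.

For $\eta$ small enough, (9) now gives $\mathbb P\{\hat\sigma\in\Sigma_\Delta\}\le3e^{-c\alpha\Delta}\le3e^{-cn}$. Summing over $\Lambda nb\le\Delta\le nk$, the expected error is at most $2\Lambda nb+o(1)=O(n/\alpha)$. $\square$

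### 4.3 Information-theoretic lower bounds

Let $f_\sigma$ be the density of $w$ when $x^*=x_\sigma$. The Bayes risk under the uniform prior gives
$$
\mathsf R_n\ge\frac1{n!}\sum_e\int\min\Big\{\sum_{\sigma:\,e\in x_\sigma}f_\sigma,\ \sum_{\sigma:\,e\notin x_\sigma}f_\sigma\Big\}.\tag{10}
$$

Fix $1\le t\le\min\{k,K\}$. Call $\sigma$ and $\sigma'$ *partners* if they differ by exchanging two positions at distance $t$. There are $n\cdot n!/2$ unordered pairs of partners, and the graphs of two partners disagree on exactly $4t$ vertex pairs. Let $\Gamma_e$ be the bipartite graph joining the partners that disagree on $e$.

**Bounded $\alpha$.** An exchange that changes $e$ must move an endpoint of $e$, so $\Gamma_e$ has maximum degree at most $4$. The minimum in (10) is therefore at least $\frac14\sum_{\sigma\sigma'\in\Gamma_e}\min\{f_\sigma,f_{\sigma'}\}$. For partners,
$$
\int\min\{f_\sigma,f_{\sigma'}\}\ge\frac12\Big(\int\sqrt{f_\sigma f_{\sigma'}}\Big)^2=\frac12e^{-4t\alpha}.
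$$
Thus $\mathsf R_n\ge\frac14nt\,e^{-4t\alpha}$. Taking $t=\min\{k,K,\lceil1/\alpha\rceil\}$ gives $\mathsf R_n=\Omega(n\min\{k,1/\alpha\})$ whenever $\alpha=O(1)$. This also covers the case $k\alpha=O(1)$.

**Growing $\alpha$.** Take $t=1$. By (1), $\sigma$ has degree two in $\Gamma_e$ for the $2n$ pairs $e$ with $d_\sigma(e)\in\{k,k+1\}$, and degree zero otherwise. If its two partners are $\sigma'$ and $\sigma''$, then
$$
f_\sigma\ge\min\{f_\sigma,f_{\sigma'}\}+\min\{f_\sigma,f_{\sigma''}\}-\sqrt{f_{\sigma'}f_{\sigma''}} .
$$
Sum this over either side of $\Gamma_e$. The minimum in (10) is then at least
$$
\sum_{\sigma\sigma'\in\Gamma_e}\min\{f_\sigma,f_{\sigma'}\}-\sum_{\sigma\text{ of degree two}}\sqrt{f_{\sigma'}f_{\sigma''}} .
$$
Each term of the first sum integrates to $2\beta$. The graphs of $\sigma'$ and $\sigma''$ disagree on six pairs, so each term of the second sum integrates to $e^{-3\alpha}$. Hence, by Lemma 1,
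$$
\mathsf R_n\ge4n\beta-2ne^{-3\alpha}=(4-o(1))\,n\beta.
$$
This completes the proof of Theorem 3. $\square$

## 5 Discussion

For growing $k=o(n)$, the degree of the hidden graph decides whether recovery can begin, through the comparison of $kD$ with $\log(n/k)$. Once (7) holds, the order of the optimal error no longer depends on $k$. When $\alpha\to\infty$, adjacent transpositions account for asymptotically all of it.

Several questions remain open here. We have not determined the leading constant of $\mathsf R_n$ for bounded $\alpha$, its rate between the two thresholds for bounded $k$, or the full critical window for $k=2$. Our estimators use exhaustive search, and we make no claim about polynomial-time algorithms.
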